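# A Short Proof That the Boundary Uniform Bayes Estimator of a Bounded Normal Mean Is Minimax for $m\le\sqrt p$

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $X\sim N_p(\theta,I_p)$ with $\|\theta\|\le m$. Marchand and Perron proved that, under squared error loss, the Bayes estimator for the uniform prior on the sphere $\|\theta\|=m$ is minimax when $m\le\sqrt p$. We give a short, self-contained proof that covers all $p\ge1$ at once and needs no Bessel functions, sign-change arguments or numerical evaluations. The risk is bounded above by an affine function of $\|\theta\|^2$ which is exact on the boundary and whose slope has the sign of $p-m^2$. Two-sided bounds on the minimax risk for $m\le\sqrt p$ also follow.

*AMS subject classifications.* 62C20, 62F10, 62F15, 62F30

*Keywords and phrases:* Bounded normal mean, least favourable prior, minimaxity, noncentral chi-square distribution, Stein's identity

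## 1 Introduction

Suppose that $X\sim N_p(\theta,I_p)$ is observed, and that $\theta$ is known to belong to the ball $\Theta(m)=\{\theta\in\mathbb R^p:\|\theta\|\le m\}$, where $m>0$. An estimator $\delta$ is judged by its risk $R(\theta,\delta)=E_\theta\|\delta(X)-\theta\|^2$. Write $\delta_{BU}$ for the Bayes estimator under the uniform prior on the sphere $\partial\Theta(m)$. Results of DasGupta (1985) imply that $\delta_{BU}$ is minimax when the radius is small. The largest such radius, $m_0(p)$, was computed by Casella and Strawderman (1981) for $p=1$ and by Berry (1990) for $p=2,3$. Marchand and Perron (2002, Theorem 7) then proved that $\delta_{BU}$ is minimax for all $p\ge1$ and all $m\le\sqrt p$, that is, $m_0(p)\ge\sqrt p$.

Theirs is the only earlier proof for general $p$ known to us. It starts from Berry's theorem, an extension of a sign-change result of Casella and Strawderman, which places the maximum risk at the origin or on the boundary. These two risks are compared through concavity properties of a ratio of Bessel functions and Jensen's inequality. Inequalities of Amos (1974) then settle $p\ge7$, numerical evaluations settle $p=4,5,6$, and the computed cutoffs settle $p\le3$. Dytso, Al, Poor and Shamai (2019) use related tools for the analogous problem of maximizing mutual information, and quote the earlier results for squared error.

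The proof given here bounds the risk directly at every point of $\Theta(m)$, so that neither Berry's theorem nor the subsequent estimates are needed. With $\gamma=\|\theta\|^2$, we show that

$$R(\theta,\delta_{BU})=m^2-pA(\gamma)+\gamma\{1-A(\gamma)-B(\gamma)\},$$

where $A$ and $B$ are nonnegative and nonincreasing. Replacing $A$ and $B$ by their values at $\gamma=m^2$ gives an upper bound that is affine in $\gamma$. Its slope turns out to be $(p/m^2-1)A(m^2)$, which proves the theorem and shows where the radius $\sqrt p$ comes from.

The individual ingredients are classical and are credited below. Our contribution is the affine bound obtained by combining them. Section 2 contains the whole proof, and Section 3 records consequences for the minimax risk.

## 2 Preliminaries and Minimaxity for $m\le\sqrt p$

Fix $p\ge1$ and $m>0$. We use two textbook facts.

- *Stein's identity* (Stein, 1981), which is an integration by parts: if $\delta:\mathbb R^p\to\mathbb R^p$ is smooth and all $\delta_i$ and $\partial\delta_i/\partial x_i$ are bounded, then $E_\theta[(X-\theta)'\delta(X)]=E_\theta[\operatorname{div}\delta(X)]$.
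- *The Poisson mixture:* the noncentral law $\chi^2_n(\gamma)$ is the law of $\chi^2_{n+2K}$, where $K$ is Poisson with mean $\gamma/2$. This applies in particular to $\|X\|^2\sim\chi^2_p(\|\theta\|^2)$.

Let $U$ be uniform on $\partial\Theta(m)$, and let $X\mid U\sim N_p(U,I_p)$. For $p=1$, $U$ takes the values $\pm m$ with equal probability. Since $\|U\|$ is constant,

$$\delta_{BU}(x)=E[U\mid X=x]=\frac{E[Ue^{U'x}]}{E[e^{U'x}]}=\nabla\log E[e^{U'x}].\tag{1}$$

This is the gradient of a smooth, rotation invariant function. Hence $\delta_{BU}(0)=0$, and there is a function $h$ on $(0,\infty)$ such that

$$\delta_{BU}(x)=h(\|x\|^2)\,x,\qquad x\ne0 .$$

Part (a) of the first lemma comes from the familiar relation between the posterior mean and the posterior covariance (e.g., Hatsell and Nolte, 1971). Part (b) is known as a property of Bessel function ratios (Watson, 1983), and was used in that form by Marchand and Perron. Here we deduce it from (a).

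**Lemma 1.**

(a) $\operatorname{div}\delta_{BU}(x)=m^2-\|\delta_{BU}(x)\|^2$.

(b) The function $h$ is nonnegative, bounded and nonincreasing.

**Proof.** Differentiating (1) gives

$$\frac{\partial\delta_{BU,i}}{\partial x_i}(x)=\operatorname{Var}(U_i\mid X=x)\in[0,m^2].\tag{2}$$

Summing over $i$ and using $\|U\|=m$ proves (a).

Let $g(r)$ be the first coordinate of $\delta_{BU}(r,0,\dots,0)$, so that $g(0)=0$ and $g(r)=rh(r^2)$ for $r>0$. By (1) and (2), $g$ is nondecreasing and $0\le g\le m$ on $[0,\infty)$. In polar form, (a) reads $\{r^{p-1}g(r)\}'=r^{p-1}\{m^2-g^2(r)\}$. Integrating from $0$ to $r$ and dividing by $r^p$, we obtain

$$h(r^2)=\int_0^1t^{p-1}\{m^2-g^2(tr)\}\,dt .$$

The integrand lies in $[0,m^2]$ and is nonincreasing in $r$, which proves (b). $\square$

For $\gamma\ge0$, define

$$A(\gamma)=E[h(\chi^2_{p+2}(\gamma))],\qquad B(\gamma)=E[h(\chi^2_{p+4}(\gamma))].$$

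The identities in the next lemma are standard in shrinkage estimation (e.g., Bock, 1975). We include their proof.

**Lemma 2.** The functions $A$ and $B$ are nonnegative and nonincreasing. With $\gamma=\|\theta\|^2$,

$$E_\theta[\theta'\delta_{BU}(X)]=\gamma A(\gamma),\qquad E_\theta[X'\delta_{BU}(X)]=pA(\gamma)+\gamma B(\gamma).\tag{3}$$

**Proof.** Put $h_k=E[h(\chi^2_{p+2k})]$ and let $K$ be Poisson with mean $\gamma/2$. Then $A(\gamma)=E[h_{K+1}]$ and $B(\gamma)=E[h_{K+2}]$. Since $\chi^2_n$ increases stochastically with $n$, Lemma 1(b) shows that $(h_k)$ is nonnegative and nonincreasing. Since $K$ increases stochastically with $\gamma$, the first assertion follows.

For real $t$, the Poisson mixture gives

$$E_0[e^{t\theta'X}h(\|X\|^2)]=e^{t^2\gamma/2}E_{t\theta}[h(\|X\|^2)]=\sum_{k\ge0}\frac{(t^2\gamma/2)^k}{k!}\,h_k .$$

Differentiate at $t=1$, as we may because $h$ is bounded, and multiply by $e^{-\gamma/2}$. Using $E[2Kb_K]=\gamma E[b_{K+1}]$, valid for any bounded sequence $(b_k)$, we get

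$$E_\theta[\theta'X\,h(\|X\|^2)]=E[2Kh_K]=\gamma E[h_{K+1}].$$

Finally, the $\chi^2_n$ densities satisfy $vf_n(v)=nf_{n+2}(v)$, so

$$E_\theta[\|X\|^2h(\|X\|^2)]=E[(p+2K)h_{K+1}]=pE[h_{K+1}]+\gamma E[h_{K+2}].\qquad\square$$

**Theorem 3.** (Marchand and Perron, 2002) For every $p\ge1$ and every $0<m\le\sqrt p$, the estimator $\delta_{BU}$ is minimax on $\Theta(m)$ under squared error loss. That is, $m_0(p)\ge\sqrt p$.

**Proof.** Write $\gamma=\|\theta\|^2$, $a=A(m^2)$ and $b=B(m^2)$. Stein's identity applies by (1) and (2). Together with Lemma 1(a), it gives

$$E_\theta\|\delta_{BU}(X)\|^2=m^2-E_\theta[(X-\theta)'\delta_{BU}(X)].$$

Expanding the loss and using (3), we find

$$\begin{aligned}R(\theta,\delta_{BU})&=m^2+\gamma-E_\theta[(X+\theta)'\delta_{BU}(X)]\\&=m^2-pA(\gamma)+\gamma\{1-A(\gamma)-B(\gamma)\}.\end{aligned}\tag{4}$$

Since $A$ and $B$ are nonincreasing,

$$R(\theta,\delta_{BU})\le m^2-pa+\gamma(1-a-b)\qquad\text{for }\theta\in\Theta(m),\tag{5}$$

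with equality when $\gamma=m^2$.

To find the slope, average the second identity in (3) over the prior. Because $\delta_{BU}(X)=E[U\mid X]$ and $E[X\mid U]=U$,

$$pa+m^2b=E[X'\delta_{BU}(X)]=E[X'U]=E\|U\|^2=m^2.\tag{6}$$

Therefore

$$1-a-b=\Big(\frac{p}{m^2}-1\Big)a,\tag{7}$$

which is nonnegative when $m\le\sqrt p$. The right side of (5) is then largest at $\gamma=m^2$. Thus the risk of $\delta_{BU}$ attains its maximum over $\Theta(m)$ at every point of $\partial\Theta(m)$.

The usual Bayes argument now finishes the proof. For any estimator $\delta$,

$$\sup_{\theta\in\Theta(m)}R(\theta,\delta)\ \ge\ E[R(U,\delta)]\ \ge\ E[R(U,\delta_{BU})]\ =\ \sup_{\theta\in\Theta(m)}R(\theta,\delta_{BU}).\qquad\square$$

## 3 Consequences for the Minimax Risk

The identities above also locate the minimax risk. Let $R^*(m,p)$ denote the constant risk of $\delta_{BU}$ on $\partial\Theta(m)$, which is also its Bayes risk. Identities (4), (6) and (7) hold for every $m>0$, and they give

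$$R^*(m,p)=m^2(1-a).\tag{8}$$

**Corollary 4.** For $p\ge1$ and $0<m\le\sqrt p$, the minimax risk equals $R^*(m,p)$, and

$$\frac{(p-1)m^2}{p-1+m^2}\ \le\ R^*(m,p)\ \le\ \frac{pm^2}{p+m^2}.\tag{9}$$

**Proof.** The first assertion was established in the proof of Theorem 3. Since $(h_k)$ is nonincreasing, $b\le a$. Then (6) gives $a\ge m^2/(p+m^2)$, and the upper bound follows from (8).

By (2), the Bayes risk equals $E[\operatorname{div}\delta_{BU}(X)]$. Moreover,

$$\operatorname{div}\delta_{BU}(x)=g'(\|x\|)+(p-1)h(\|x\|^2),\qquad g'\ge0.$$

Hence, with $K$ Poisson of mean $m^2/2$,

$$R^*(m,p)\ge(p-1)E[h_K]\ge(p-1)a=(p-1)\{1-R^*(m,p)/m^2\}.$$

Rearranging gives the lower bound. $\square$

The upper bound in (9) is the well-known linear minimax risk. The lower bound implies the bound $(p-1)m^2/(p+m^2)$ of Marchand (1993). For $m=c\sqrt p$ with $0<c\le1$ fixed, (9) recovers the limit $R^*(m,p)/m^2\to1/(1+c^2)$ as $p\to\infty$, found by Marchand and Perron (2002).

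**Remark 5 (Radii larger than $\sqrt p$).** For $m>\sqrt p$ the slope (7) is negative, so (5) no longer proves minimaxity. The true cutoff can be larger: Marchand and Perron (2002) give further lower bounds for $m_0(p)$ and show that $m_0(p)/\sqrt p\to1.15096\ldots$ as $p\to\infty$. We do not reprove those complementary results. We note only that, by (4) and (8), Berry's necessary and sufficient condition for minimaxity, $R(0,\delta_{BU})\le R^*(m,p)$, takes the compact form

$$m^2A(m^2)\le pA(0).$$
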